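\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\var}{\operatorname{var}}

\title{Conditional correlation bounds the distance from independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random variables are independent exactly when they are uncorrelated conditionally on every product of intervals (Tar{\l}owski, arXiv:2406.01849). We strengthen this characterization to a linear inequality with an absolute constant. For every square-integrable random vector, the Wasserstein distance between its law and the product of its marginals is at most $4\pi^2\sum_{i<j}\kappa_{ij}\sqrt{\sigma_i\sigma_j}$, where $\sigma_i$ are the standard deviations and $\kappa_{ij}$ is the largest absolute conditional correlation of the $i$-th and $j$-th coordinates. On the cube $[0,1]^n$, the best constant in front of $\max\kappa_{ij}$ has order $n^{3/2}$. For two variables we bound the covariance of Lipschitz transforms with the optimal constant. The starting point is an inversion of Hoeffding's covariance identity, valid for all bivariate laws. It also shows that nonnegative conditional covariances characterize total positivity. Examples show that the linear bound fails if total variation replaces the Wasserstein distance, or if half-lines replace bounded intervals.
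\end{abstract}

\section{Introduction}

A single Pearson coefficient says little about dependence, but the family of its conditional versions says a great deal. Jaworski, Jelito and Pitera \cite{JJP} proved, for laws with a regular density of full support, that $X$ and $Y$ are independent as soon as they are uncorrelated given each event $\{X\in A,\ Y\in B\}$, with $A$ and $B$ bounded intervals. Tar{\l}owski \cite{T} removed all assumptions on the law, for two and for several variables, and showed that half-lines suffice under moment conditions. Covariances on quadrants had been studied earlier in reliability theory \cite{NAS}, and conditional correlations are used to detect serial dependence in \cite{PJPW}. The theorems of \cite{JJP,T} require infinitely many correlations to be exactly zero. They give no conclusion when these correlations are merely small, which is the most that data can suggest. We know of no earlier bound covering this situation for general laws.

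Let $\kappa_{ij}$ be the supremum of the absolute correlation of $X_i$ and $X_j$, conditioned on the vector $\XX=(X_1,\dots,X_n)$ lying in a box. Our main result, Theorem \ref{TW}, states that every square-integrable $\XX$ can be coupled with a vector $\XX^*$, which has the same marginals and independent coordinates, so that
\begin{equation}\label{main}
\sum_{i=1}^nE|X_i-X_i^*|\le4\pi^2\sum_{i<j}\kappa_{ij}\sqrt{\sigma_i\sigma_j}.
\end{equation}
No density or support condition is needed. The characterization by bounded intervals in \cite{T} is the case $\kappa_{ij}=0$, applied on large cubes. The first power of $\kappa_{ij}$ is optimal, and for bounded vectors we also obtain the optimal dependence on $n$. For two variables, with $\kappa=\kappa_{12}$, Theorem \ref{TB} gives
\[
|\cov(f(X),g(Y))|\le2\kappa\,\sigma_X\sigma_Y\qquad\text{for all $1$-Lipschitz }f,g.
\]
The constant $2$ is optimal, and for atomless marginals the optimal constant is $1$. Inequality \eqref{main} rests on an exact formula, Theorem \ref{TI}, which writes the difference between a joint distribution function and the product of its marginals as a mixture of conditional covariances with nonnegative weights. It follows that the conditional covariances are all nonnegative precisely when the law is totally positive of order two, in the density-free sense of \cite{DM}. For smooth positive densities this last statement amounts to the familiar sign condition on the local dependence function of \cite{HW}.

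As in \cite{T}, we treat one variable at a time. The uniqueness theorem for truncated means \cite{NRZ} used there is replaced by an explicit decomposition over scales, in the spirit of Calder\'on's reproducing formula but adapted to the law. The optimal constants come from an argument of the type of Riesz's rising sun lemma. To reach the Wasserstein distance we cut the space at random, much as in \cite{RT}, and follow the conditional laws. This is a localization scheme in the sense of \cite{CE}; see \cite{A,E} for other uses of conditioning to approach product measures. One step uses Marton's sequential coupling \cite{M}.

Section \ref{S2} fixes the notation and Section \ref{S3} contains four lemmas. The main theorems are proved in Section \ref{S4}. Section \ref{S5} discusses their sharpness, rank correlations, and conditioning on half-lines.

\section{Preliminaries}\label{S2}

All random variables are real-valued and defined on $(\Omega,\Sigma,\PP)$. The law of $Z$ is $\PP_Z$ and its standard deviation is $\sigma_Z$; we abbreviate $\sigma_i=\sigma_{X_i}$. For an event $U$ with $\PP[U]>0$, the symbols $\cov_U$, $\var_U$, $\cor_U$ refer to $\PP[\,\cdot\,|U]$. We use the convention $0/0=0$. It is convenient to work with
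\[
C_U(Z,Y)=\PP[U]\cov_U(Z,Y),\qquad V_U(Z)=C_U(Z,Z)=\min_{c\in\R}E[(Z-c)^21_U],
\]
both equal to $0$ if $\PP[U]=0$. The last expression shows that $V_U(Z)$ increases with $U$.

A \emph{box} is a product of intervals of any type. For $i\ne j$ let
\[
\kappa_{ij}^\pm=\sup_U\big(\pm\cor_U(X_i,X_j)\big)^+,\qquad\kappa_{ij}=\max(\kappa_{ij}^+,\kappa_{ij}^-),
\]
where $U$ runs over the events $\{\XX\in\prod_l[a_l,b_l]\}$ of positive probability with $a_l<b_l$. For a pair $(X,Y)$ we write $\kappa^\pm$ and $\kappa$. By dominated convergence,
\begin{equation}\label{kap}
\pm C_U(X_i,X_j)\le\kappa_{ij}^\pm\sqrt{V_U(X_i)V_U(X_j)},\qquad U=\{\XX\in R\},
\end{equation}
for every box $R$ whose $i$-th and $j$-th sides are bounded, and for every box if $X_i,X_j\in L^2$. An intersection of boxes is a box. Hence \emph{the coefficients $\kappa_{ij}^\pm$ do not increase when we condition on a box or delete other coordinates}. We use this fact without further comment.

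Hoeffding's identity \cite{L}, a consequence of Fubini's theorem, says that for $Z,Y\in L^2$ and Lipschitz $f$,
\begin{equation}\label{Hoe}
\cov(Z,f(Y))=\int_\R f'(t)\cov(Z,1_{\{Y>t\}})\,dt.
\end{equation}
In particular $\cov(X,Y)=\iint h$, where
\[
h(s,t)=\cov(1_{\{X>s\}},1_{\{Y>t\}})=\PP[X\le s,Y\le t]-\PP[X\le s]\,\PP[Y\le t].
\]
We put $D(X,Y)=\iint|h(s,t)|\,ds\,dt$. This quantity vanishes only under independence, and for uniform marginals it is a multiple of the Schweizer--Wolff coefficient \cite{SW}.

For laws $P,Q$ on $\R^n$ with finite first moments, $\WW(P,Q)$ is the minimum of $E\sum_i|Z_i-Z_i'|$ over couplings of $Z\sim P$ and $Z'\sim Q$. We use the following standard facts \cite{V}. The metric $\WW$ is jointly convex. Its value at two product measures is the sum of the distances between their factors. On the line it is the $L^1$ distance between distribution functions. Finally, $\WW(P,Q)=\sup\int f\,d(P-Q)$, over all functions $f$, or all smooth ones, that are $1$-Lipschitz in each variable. We measure the distance from independence by
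\[
\Delta(\XX)=\WW(\PP_{\XX},\ \PP_{X_1}\otimes\dots\otimes\PP_{X_n}).
\]

\section{Auxiliary results}\label{S3}

Let $Y$ be any random variable, $S(t)=\PP[Y>t]$ and $F=1-S$. For $\ell>0$ consider the ramp $r_{c,\ell}(y)=\min\{1,(y-c)^+/\ell\}$. Its mean
\[
J(c,\ell)=E[r_{c,\ell}(Y)]=\frac1\ell\int_c^{c+\ell}S(u)\,du
\]
is continuous and nonincreasing in $c$, and $J(t-\ell,\ell)\ge S(t)\ge J(t,\ell)$. We may therefore define
\begin{equation}\label{win}
a=a(t,\ell)=\max\{c\le t\colon J(c,\ell)\ge S(t)\},\qquad B(t,\ell)=[a,a+\ell],
\end{equation}
and we have
\begin{equation}\label{bal}
t\in B(t,\ell),\qquad\int_{B(t,\ell)}S(u)\,du=\ell S(t).
\end{equation}
We call the intervals $B(t,\ell)$ the \emph{windows} of $Y$. The function $a$ is Borel, since $a\ge c$ holds if and only if $c\le t$ and $J(c,\ell)\ge S(t)$.

\begin{lemma}\label{L1}
Let $Y$ be arbitrary and let $Z$ be integrable. For every $t\in\R$, with $B=B(t,\ell)$,
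\begin{align}
\cov(Z,1_{\{Y>t\}})&=\int_0^\infty C_{Y\in B}(Z,Y)\,\frac{d\ell}{\ell^2},\label{rep}\\
\tfrac12S(t)F(t)&=\int_0^\infty V_{Y\in B}(Y)\,\frac{d\ell}{\ell^3}.\label{en}
\end{align}
The integral in \eqref{rep} is the limit of $\int_\eps^N$ as $\eps\to0$ and $N\to\infty$.
\end{lemma}

\begin{proof}
Fix $t$. The mean $J(c,\ell)$ is nonincreasing in $\ell$, and $J(b-\ell,\ell)$ is nondecreasing in $\ell$ for fixed $b$. Thus $a$ is nonincreasing and $a+\ell$ is nondecreasing in $\ell$. So $a$ is Lipschitz in $\ell$, with $-1\le a'\le0$, and $m_\ell:=a-\ell a'$ belongs to $B$ for almost every $\ell$.

Put $\rho_\ell=r_{a(t,\ell),\ell}$. For fixed $y$, the function $z(\ell)=(y-a)/\ell$ is locally Lipschitz with derivative $-(y-m_\ell)/\ell^2$. This derivative vanishes almost everywhere on the level sets $\{z=0\}$ and $\{z=1\}$. Since $\rho_\ell(y)=\min(1,z^+)$, for every $y$ we get
\begin{equation}\label{der}
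\partial_\ell\rho_\ell(y)=-\ell^{-2}(y-m_\ell)1_B(y)\quad\text{for almost every }\ell.
\end{equation}
The right side is bounded by $1/\ell$ in absolute value, so Fubini's theorem gives
\begin{equation}\label{fub}
E[Z\rho_\eps(Y)]-E[Z\rho_N(Y)]=\int_\eps^NE[Z(Y-m_\ell)1_B(Y)]\,\frac{d\ell}{\ell^2}.
\end{equation}
By \eqref{bal}, $E[\rho_\ell(Y)]=S(t)$ for all $\ell$. Taking $Z=1$ in \eqref{fub}, we find $E[(Y-m_\ell)1_B(Y)]=0$ for almost every $\ell$. For these $\ell$, the expectation under the integral in \eqref{fub} equals $C_{Y\in B}(Z,Y)$.

As $\ell\to0$, we have $\rho_\ell(y)\to1_{\{y>t\}}$ for $y\ne t$. Since $E[\rho_\ell(Y)]=S(t)$, it follows that $\rho_\ell(t)\PP[Y=t]\to0$. Hence $\rho_\ell(Y)\to1_{\{Y>t\}}$ almost surely. As $\ell\to\infty$,
\[
|\rho_\ell(y)-S(t)|\le E\min(1,|y-Y|/\ell)\to0.
\]
Dominated convergence in \eqref{fub} proves \eqref{rep}.

By \eqref{der}, $\partial_\ell(\rho_\ell(y)^2)=-2\ell^{-3}(y-a)(y-m_\ell)1_B(y)$. The mean of this expression at $y=Y$ is $-2\ell^{-3}V_{Y\in B}(Y)$. The limits of $E[\rho_\ell(Y)^2]$ at $0$ and $\infty$ are $S(t)$ and $S(t)^2$, which proves \eqref{en}.
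\end{proof}

The next lemma controls the overlap of the windows. It is the reason why our constants do not depend on the law.

\begin{lemma}\label{L2}
Let $Y,Z\in L^2$. Put $\tau(t)=\cov(Y,1_{\{Y>t\}})$ and
\[
\Gamma(t)=\int_0^\infty\sqrt{V_{Y\in B(t,\ell)}(Z)\,V_{Y\in B(t,\ell)}(Y)}\ \frac{d\ell}{\ell^2}.
\]
Then
\[
\int_\R\frac{\Gamma(t)^2}{\tau(t)}\,dt\le\frac{\pi^2}2\sigma_Z^2\qquad\text{and}\qquad\int_\R\Gamma(t)\,dt\le\frac\pi{\sqrt2}\,\sigma_Z\sigma_Y.
\]
\end{lemma}

\begin{proof}
Let $T=\{t\colon0<S(t)<1\}$. By \eqref{en}, $\Gamma=0$ outside $T$. Put $\Pi(t)=E(Y-t)^+$ and $\widetilde\Pi(t)=E(t-Y)^+$. For $t\in T$ we have $\tau=SFL>0$, where
\[
L(t)=E[Y|Y>t]-E[Y|Y\le t]=\frac{\Pi(t)}{S(t)}+\frac{\widetilde\Pi(t)}{F(t)}.
\]
By \eqref{rep} with $Z=Y$ and by \eqref{en},
\[
\int_0^\infty V_{Y\in B}(Y)\,\frac{\ell+L(t)}{\ell^3}\,d\ell=\frac32\tau(t).
\]
The Cauchy--Schwarz inequality now gives
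\[
\Gamma(t)^2\le\frac32\tau(t)\int_0^\infty\frac{V_{Y\in B}(Z)}{\ell(\ell+L(t))}\,d\ell.
\]
Since $V_{Y\in B}(Z)\le E[(Z-EZ)^21_B(Y)]$, we obtain
\[
\int_T\frac{\Gamma^2}\tau\,dt\le\frac32E[(Z-EZ)^2N(Y)],\qquad N(y):=\int_T\int_0^\infty\frac{1_{B(t,\ell)}(y)}{\ell(\ell+L(t))}\,d\ell\,dt.
\]
We claim that $N(y)\le\pi^2/3$ for every $y$. Let $t\in T$, $t>y$ and $y\in B(t,\ell)$. Then $[y,t]\subset B(t,\ell)$, and \eqref{bal} implies
\[
\ell\ge\ell_0:=\frac{\Pi(y)-\Pi(t)}{S(t)}.
\]
Also $L(t)\ge e:=\Pi(t)/S(t)$. So the inner integral in $N(y)$ is at most
\[
\int_{\ell_0}^\infty\frac{d\ell}{\ell(\ell+e)}=\frac1e\log\Big(1+\frac e{\ell_0}\Big)=\frac{S(t)}{\Pi(t)}\log\frac1{1-\Pi(t)/\Pi(y)}.
\]
We have $\Pi'=-S$ almost everywhere. The substitution $z=\Pi(t)/\Pi(y)$ shows that the points $t>y$ contribute at most
\[
\int_0^1\frac1z\log\frac1{1-z}\,dz=\frac{\pi^2}6.
\]
For $t<y$ the same computation applies with $F,\widetilde\Pi$ in place of $S,\Pi$, because \eqref{bal} also gives $\int_BF=\ell F(t)$, and $\widetilde\Pi>0$ in the interior of $T$. This proves the claim and the first inequality. The second follows by Cauchy--Schwarz, as $\int\tau=\sigma_Y^2$ by \eqref{Hoe}.
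\end{proof}

For the optimal constants we choose intervals that depend on $Z$ as well. Let $\gamma_Y=1$ if the law of $Y$ has no atoms, and $\gamma_Y=\sqrt2$ otherwise.

\begin{lemma}\label{L3}
Let $Y,Z,Z'\in L^2$ and $K\ge0$. Assume that
\[
|C_{Y\in I}(Z,Y)|\le K\sqrt{V_{Y\in I}(Z')V_{Y\in I}(Y)}
\]
for every interval $I$. Then $|\cov(Z,f(Y))|\le\gamma_YK\sigma_{Z'}\sigma_Y$ for every $1$-Lipschitz $f$.
\end{lemma}

\begin{proof}
We may assume $EZ=0$. The function $g(t)=E[Z1_{\{Y>t\}}]$ is right-continuous, and $g(t-)=E[Z1_{\{Y\ge t\}}]$. The sets
\[
O_\pm=\{t\colon\pm g(t)>0\text{ and }\pm g(t-)>0\}
\]
are open and disjoint, and they cover $\{g\ne0\}$ up to a countable set.

Let $(a,b)$ be a component of $O_+$. Form an interval $I$ by adding $a$ if it is finite and $g(a)>0$, and adding $b$ if it is finite and $g(b-)>0$. Put $u=g(a-)$ if $a\in I$, and $u=g(a)$ otherwise. Put $v=g(b)$ if $b\in I$, and $v=g(b-)$ otherwise. At an infinite endpoint the value is $0$. Since $a,b\notin O_+$, we have $u,v\le0$. For $t\in(a,b)$,
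\[
E[Z1_I(Y)]=u-v,\qquad E[Z1_I(Y)1_{\{Y>t\}}]=g(t)-v>0.
\]
In particular $\PP[Y\in I]>0$. With $q=\PP[Y>t|Y\in I]$ we get
\[
C_{Y\in I}(Z,1_{\{Y>t\}})=g(t)-qu-(1-q)v\ge g(t).
\]
By \eqref{Hoe} under $\PP[\,\cdot\,|Y\in I]$, it follows that $\int_a^bg\le C_{Y\in I}(Z,Y)$. We treat $O_-$ in the same way, using $-Z$. Summing over all the resulting intervals,
\[
|\cov(Z,f(Y))|\le\int|g|\le K\Big(\sum_IV_{Y\in I}(Z')\Big)^{1/2}\Big(\sum_IV_{Y\in I}(Y)\Big)^{1/2}.
\]
No point lies in more than two of the intervals, and only countably many points lie in two. So the first sum is at most $\gamma_Y^2\sigma_{Z'}^2$. For the second, let $Y_I$ be the point of the closure of $I$ nearest to $Y$. By \eqref{Hoe},
\[
V_{Y\in I}(Y)=V_{Y\in I}(Y_I)\le\var(Y_I)=\iint_{I\times I}\cov(1_{\{Y>s\}},1_{\{Y>t\}})\,ds\,dt.
\]
The integrand is nonnegative and its integral over $\R^2$ is $\sigma_Y^2$. The squares $I\times I$ have disjoint interiors, so the second sum is at most $\sigma_Y^2$.
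\end{proof}

The last lemma is needed only for the optimal dependence on the dimension.

\begin{lemma}\label{L4}
If $X$ and $Y$ take values in bounded intervals $I_1$ and $I_2$ of positive length, then
\[
\frac1{|I_1||I_2|}\iint_{I_1\times I_2}\frac{h(s,t)^2}{\var(1_{\{X>s\}})}\,ds\,dt\le\Big(\frac{3\pi}2\kappa\Big)^2.
\]
\end{lemma}

\begin{proof}
By affine invariance we may take $I_1=I_2=[0,1]$. Let $U=\{Y\in B(t,\ell)\}$ have positive probability. Apply Lemmas \ref{L1} and \ref{L2} under $\PP[\,\cdot\,|U]$, to the windows of $X$ and to $Z=Y$. In this setting $|\cov_U(Y,1_{\{X>s\}})|\le\kappa\Gamma(s)$ by \eqref{kap}, and $\tau(s)\le\var_U(1_{\{X>s\}})$ because $L\le1$. Hence
\[
\int_0^1\frac{C_U(1_{\{X>s\}},Y)^2}{\var(1_{\{X>s\}})}\,ds\le\int_0^1\frac{C_U(1_{\{X>s\}},Y)^2}{V_U(1_{\{X>s\}})}\,ds\le\frac{\pi^2}2\kappa^2V_U(Y).
\]
Next, $V_U(Y)\le\frac{\ell^2}4\PP[|Y-t|\le\ell]$ and $V_U(Y)\le\frac14$. Thus $\int_0^1V_U(Y)\,dt\le\frac12\min(\ell,1)^3$. By \eqref{rep} with $Z=1_{\{X>s\}}$ and Minkowski's integral inequality, the square root of the left side in the lemma is at most
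\[
\frac{\pi\kappa}2\int_0^\infty\min(\ell,1)^{3/2}\,\frac{d\ell}{\ell^2}=\frac{3\pi}2\kappa.\qedhere
\]
\end{proof}

\section{Main results}\label{S4}

Hoeffding's identity computes the covariance from $h$. Our first theorem recovers $h$ from the conditional covariances.

Given $s,t\in\R$ and $k,\ell>0$, let $B=B(t,\ell)$ be the window of $Y$. Let $A$ be the window of $X$ at $s$, of length $k$, computed under $\PP[\,\cdot\,|Y\in B]$. If $\PP[Y\in B]=0$, let $A=[s,s+k]$. Thus $A\times B$ is a $k\times\ell$ rectangle containing $(s,t)$. Put
\[
U(s,t,k,\ell)=\{X\in A,\ Y\in B\}.
\]
The left endpoint of $A$ is at least $c$ if and only if $c\le s$ and $E[(r_{c,k}(X)-1_{\{X>s\}})1_B(Y)]\ge0$. It is therefore a Borel function of $(s,t,k,\ell)$.

\begin{theorem}\label{TI}
For arbitrary random variables $X,Y$ and all $s,t\in\R$,
\begin{equation}\label{inv}
h(s,t)=\int_0^\infty\left(\int_0^\infty\PP[U]\cov_U(X,Y)\,\frac{dk}{k^2}\right)\frac{d\ell}{\ell^2},\qquad U=U(s,t,k,\ell),
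\end{equation}
where both integrals are understood as in Lemma \ref{L1}.
\end{theorem}

\begin{proof}
Lemma \ref{L1} with $Z=1_{\{X>s\}}$ gives $h(s,t)=\int_0^\infty C_{Y\in B}(1_{\{X>s\}},Y)\,\ell^{-2}d\ell$. If $\PP[Y\in B]>0$, then $Y$ is bounded under $\PP[\,\cdot\,|Y\in B]$. We apply Lemma \ref{L1} under this measure, to the windows of $X$ and to $Z=Y$, and multiply by $\PP[Y\in B]$. The result is
\[
C_{Y\in B}(1_{\{X>s\}},Y)=\int_0^\infty C_U(X,Y)\,\frac{dk}{k^2}.
\]
If $\PP[Y\in B]=0$, both sides vanish.
\end{proof}

If all conditional covariances vanish, then \eqref{inv} gives $h=0$, which is the bivariate theorem of \cite{T} for bounded intervals. The positivity of the weights gives a one-sided version. A law $P$ on $\R^2$ is \emph{totally positive of order two} (TP$_2$) if
\begin{equation}\label{tp}
P(A_1\times B_2)P(A_2\times B_1)\le P(A_1\times B_1)P(A_2\times B_2)
\end{equation}
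for all Borel sets with $A_1<A_2$ and $B_1<B_2$ elementwise. By \cite[Theorem 13]{DM}, it is enough to check \eqref{tp} for $A_i=(x_{i-1},x_i]$ and $B_i=(y_{i-1},y_i]$, where $x_0<x_1<x_2$ and $y_0<y_1<y_2$.

\begin{corollary}\label{CT}
The law of an arbitrary pair $(X,Y)$ is TP$_2$ if and only if $\kappa^-=0$.
\end{corollary}

\begin{proof}
Let $\kappa^-=0$. If $(x_0,x_2]\times(y_0,y_2]$ has positive mass, condition on it. Theorem \ref{TI} gives $h(x_1,y_1)\ge0$ for the conditional law, which is \eqref{tp}. If the mass is zero, \eqref{tp} is trivial. Conversely, \eqref{tp} implies $h\ge0$ for the law conditioned on any rectangle, and then $\cov_U(X,Y)\ge0$ by Hoeffding's identity.
\end{proof}

We turn to the quantitative statements.

\begin{theorem}\label{TB}
Let $X,Y\in L^2$.
\begin{enumerate}
\item[1)] We have
\[
D(X,Y)\le\frac{\pi^2}2\,\kappa\,\sigma_X\sigma_Y\qquad\text{and}\qquad\iint(\pm h)^+\,ds\,dt\le\frac{\pi^2}2\,\kappa^\pm\sigma_X\sigma_Y.
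\]
\item[2)] For all $1$-Lipschitz functions $f,g$,
\[
|\cov(f(X),g(Y))|\le\gamma_X\gamma_Y\,\kappa\,\sigma_X\sigma_Y.
\]
The factor $\gamma_X\gamma_Y$ equals $1$, $\sqrt2$ or $2$ according as neither, one or both marginals have atoms. It is optimal in each of the three cases.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} By \eqref{inv} and \eqref{kap}, we have $|h|\le\kappa H$ and $(\pm h)^+\le\kappa^\pm H$, where
\[
H(s,t)=\int_0^\infty\!\!\int_0^\infty\sqrt{V_U(X)V_U(Y)}\ \frac{dk}{k^2}\frac{d\ell}{\ell^2}.
\]
Fix $t$ and $\ell$. Lemma \ref{L2} under $\PP[\,\cdot\,|Y\in B]$, multiplied by $\PP[Y\in B]$, gives
\[
\int_\R\int_0^\infty\sqrt{V_U(X)V_U(Y)}\ \frac{dk}{k^2}\,ds\le\frac\pi{\sqrt2}\sqrt{V_{Y\in B}(X)V_{Y\in B}(Y)}.
\]
Integrate with respect to $\ell^{-2}d\ell\,dt$ and use Lemma \ref{L2} again, now under $\PP$. This yields $\iint H\le\frac{\pi^2}2\sigma_X\sigma_Y$.

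\textbf{2.} Let $I$ be an interval with $\PP[Y\in I]>0$. Under $\PP[\,\cdot\,|Y\in I]$, apply Lemma \ref{L3} with $(X,Y,Y)$ in the role of $(Y,Z,Z')$ and with $K=\kappa$. Its hypothesis is \eqref{kap}. We obtain
\[
|C_{Y\in I}(f(X),Y)|\le\gamma_X\kappa\sqrt{V_{Y\in I}(X)V_{Y\in I}(Y)},
\]
since conditioning creates no atoms. Now apply Lemma \ref{L3} under $\PP$, with $Z=f(X)$, $Z'=X$, $K=\gamma_X\kappa$ and the function $g$. Optimality is proved in Example \ref{E2}.
\end{proof}

A bound on $D$ alone gives only a square-root bound on $\Delta$, as Example \ref{E4} will show. To obtain a linear bound we use Theorem \ref{TB} on boxes of all sizes.

\begin{theorem}\label{TW}
Let $X_1,\dots,X_n\in L^2$.
\begin{enumerate}
\item[1)] We have
\[
\Delta(\XX)\le4\pi^2\sum_{i<j}\kappa_{ij}\sqrt{\sigma_i\sigma_j}.
\]
\item[2)] If each $X_j$ takes values in an interval of length $d_j\in(0,\infty)$, then
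\[
\Delta(\XX)\le12\pi\sum_{j=1}^nd_j\Big(\sum_{i\ne j}\kappa_{ij}^2\Big)^{1/2}.
\]
In particular $\Delta(\XX)\le12\pi n^{3/2}\max_{i\ne j}\kappa_{ij}$ if $\XX\in[0,1]^n$. The order $n^{3/2}$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
For a box $R=R_1\times\dots\times R_n$ put $p_R=\PP[\XX\in R]$. Boxes with $p_R=0$ are ignored. Let $Q^R$ be the product of the marginals of $\XX$ under $\PP[\,\cdot\,|\XX\in R]$.

Assume first that $\XX$ lies in a bounded box. We shall construct random finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of this box into boxes, each refining the previous one, with $\mathcal P_0$ trivial. The symbol $\EE$ denotes averaging over the partitions. Put $Q_m=\sum_{R\in\mathcal P_m}p_RQ^R$. Then $Q_0$ is the product of the marginals of $\XX$, and
\[
\WW(Q_m,\PP_\XX)\le\sum_j\sum_{R\in\mathcal P_m}p_R|R_j|.
\]
In both constructions the mean of the right side tends to $0$. By the triangle inequality,
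\begin{equation}\label{tel}
\Delta(\XX)\le\sum_{m\ge0}\EE\,\WW(Q_m,Q_{m+1}).
\end{equation}

\noindent\textbf{Step 1.} We prove 1).

\textbf{1a.} Consider a single cut of a box $R$ into $R^+=R\cap\{x_i>s\}$ and $R^-=R\cap\{x_i\le s\}$. Let $q^\pm=p_{R^\pm}/p_R$, and let $\mu_j,\mu_j^\pm$ be the conditional laws of $X_j$ on $R,R^\pm$. Let $h^R_{ij}$ be the function $h$ of the pair $(X_i,X_j)$ under $\PP[\,\cdot\,|\XX\in R]$. The formula for $\WW$ on the line gives
\[
q^\pm\,\WW(\mu_j^\pm,\mu_j)=\int|h^R_{ij}(s,t)|\,dt,\qquad j\ne i.
\]
Expand the $i$-th factor of $Q^R$ as $\mu_i=q^+\mu_i^++q^-\mu_i^-$. Convexity and the product property of $\WW$ then give
\begin{equation}\label{cut}
\WW\big(Q^R,\ q^+Q^{R^+}+q^-Q^{R^-}\big)\le2\sum_{j\colon j\ne i}\int|h^R_{ij}(s,t)|\,dt.
\end{equation}

\textbf{1b.} Let $\XX\in[-M,M]^n$ and $\lambda=1/(2Mn)$. To pass from $\mathcal P_m$ to $\mathcal P_{m+1}$, choose $(i,s)$ uniformly from $\{1,\dots,n\}\times[-M,M]$, independently of the past, and cut every cell as in 1a. Write $V_R$ for $V_{\XX\in R}$ and put $v_i(m)=\EE\sum_{R\in\mathcal P_m}V_R(X_i)$. We average \eqref{cut} over $(i,s)$, apply part 1) of Theorem \ref{TB} in each cell, and use Cauchy--Schwarz:
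\begin{equation}\label{step}
\begin{split}
\EE\,\WW(Q_m,Q_{m+1})&\le2\pi^2\lambda\sum_{i<j}\kappa_{ij}\,\EE\sum_{R\in\mathcal P_m}\sqrt{V_R(X_i)V_R(X_j)}\\
&\le2\pi^2\lambda\sum_{i<j}\kappa_{ij}\sqrt{v_i(m)v_j(m)}.
\end{split}
\end{equation}
The cells are disjoint, so $v_i(m)\le\sigma_i^2$. For a fixed point $x$ of the cube, let $\delta_-$ and $\delta_+$ be the distances from $x_i$ to the endpoints of the $i$-th side of its cell in $\mathcal P_m$. The event $\delta_\pm>r$ has probability at most $e^{-\lambda mr}$. Hence $\EE\delta_\pm\to0$, which justifies \eqref{tel}, and $\EE\delta_\pm^2\le2(\lambda m)^{-2}$. The squared distance from $x_i$ to the midpoint of that side is at most $(\delta_-^2+\delta_+^2)/4$. Integrating over $x$ gives $v_i(m)\le(\lambda m)^{-2}$. Therefore
\[
\lambda\sum_{m\ge0}\sqrt{v_i(m)v_j(m)}\le\lambda\sigma_i\sigma_j+\int_0^\infty\min(\sigma_i\sigma_j,u^{-2})\,du=\lambda\sigma_i\sigma_j+2\sqrt{\sigma_i\sigma_j}.
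\]
Combine this with \eqref{tel} and \eqref{step}, and let $M\to\infty$. This proves 1) for bounded $\XX$.

\textbf{1c.} In general, condition on $\XX\in[-c,c]^n$. The coefficients $\kappa_{ij}$ do not increase. As $c\to\infty$, the standard deviations converge, and the joint law and its marginals converge in $\WW$. So 1) passes to the limit.

\medskip
\noindent\textbf{Step 2.} We prove 2), cutting in all directions at once. Put $\kappa_j=(\sum_{i\ne j}\kappa_{ij}^2)^{1/2}$. Let $R$ be a bounded box with sides of positive length. Choose $(s_1,\dots,s_n)$ uniformly from $R$ and put $\xi_i=1_{\{X_i>s_i\}}$.

\textbf{2a.} Let $\PP'=\PP[\,\cdot\,|\XX\in R']$ for a fixed box $R'\subset R$, with expectation $E'$. We claim that for every set of indices $\Lambda$ and every $j\notin\Lambda$,
\begin{equation}\label{mart}
\EE\int_{R_j}E'\big|\PP'[X_j>t\,|\,\xi_i,\ i\in\Lambda]-\PP'[X_j>t]\big|\,dt\le\frac{3\pi}2\kappa_j|R_j|.
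\end{equation}
For fixed thresholds, reveal the variables $\xi_i$, $i\in\Lambda$, one at a time. The conditional probabilities of $\{X_j>t\}$ form a martingale. An atom of the variables revealed before $\xi_i$ is an event $U=\{\XX\in R''\}$, where the box $R''\subset R$ does not depend on $(s_i,t)$. Given $U$, the next increment has second moment
\[
\cov_U(\xi_i,1_{\{X_j>t\}})^2/\var_U(\xi_i).
\]
By Lemma \ref{L4}, its average over $(s_i,t)\in R_i\times R_j$ is at most $(3\pi\kappa_{ij}/2)^2$. Orthogonality of the increments and Jensen's inequality give \eqref{mart}.

\textbf{2b.} Work under $\PP[\,\cdot\,|\XX\in R]$ and put $\xi=(\xi_1,\dots,\xi_n)$. For $e\in\{0,1\}^n$, let $\mu_{j,e}$ be the law of $X_j$ given $\xi=e$, and let $\nu_{j,e_j}$ be its law given $\xi_j=e_j$. We compare the three measures
\begin{gather*}
Q^R=\sum_e\Big(\prod_j\PP[\xi_j=e_j]\Big)\bigotimes_j\nu_{j,e_j},\\
Q'=\sum_e\PP[\xi=e]\bigotimes_j\nu_{j,e_j},\qquad Q''=\sum_e\PP[\xi=e]\bigotimes_j\mu_{j,e}.
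\end{gather*}
Let $\eta_1,\dots,\eta_n$ be independent and uniform on $[0,1]$. Generate a copy of $\xi$ recursively, by setting $\xi_j=1$ when $\eta_j\le\PP[\xi_j=1|\xi_1,\dots,\xi_{j-1}]$. Set $\xi_j^*=1$ when $\eta_j\le\PP[\xi_j=1]$, and $\xi_j^*=0$ otherwise. Take further independent variables $Z_{j,0}\sim\nu_{j,0}$ and $Z_{j,1}\sim\nu_{j,1}$. Then $(Z_{j,\xi_j^*})_j\sim Q^R$ and $(Z_{j,\xi_j})_j\sim Q'$, so
\[
\WW(Q^R,Q')\le\sum_j|R_j|\,E\big|\PP[\xi_j=1|\xi_1,\dots,\xi_{j-1}]-\PP[\xi_j=1]\big|.
\]
Convexity and the product property of $\WW$ give
\[
\WW(Q',Q'')\le\sum_j\int_{R_j}E\big|\PP[X_j>t|\xi]-\PP[X_j>t|\xi_j]\big|\,dt.
\]
To the first bound apply \eqref{mart} with $R'=R$, $\Lambda=\{1,\dots,j-1\}$ and $t=s_j$. In the second, fix $s_j$ and apply \eqref{mart} with $\Lambda=\{i\colon i\ne j\}$ on each of the boxes $R\cap\{x_j>s_j\}$ and $R\cap\{x_j\le s_j\}$. Together these give
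\begin{equation}\label{epoch}
\EE\,\WW(Q^R,Q'')\le3\pi\sum_j\kappa_j|R_j|.
\end{equation}

\textbf{2c.} Start from a box with side lengths $d_j$ that contains $\XX$. Obtain $\mathcal P_{m+1}$ by splitting each cell of $\mathcal P_m$ into $2^n$ boxes at a uniform random point. This replaces each $Q^R$ by the corresponding $Q''$. When $[0,1]$ is cut at a uniform point, the piece containing a given $u$ has mean length $\frac12+u(1-u)\le\frac34$. Hence
\[
\EE\sum_{R\in\mathcal P_m}p_R|R_j|\le(3/4)^md_j.
\]
By \eqref{tel}, \eqref{epoch} and convexity, $\Delta(\XX)\le3\pi\sum_j\kappa_jd_j\sum_{m\ge0}(3/4)^m$, which is the inequality in 2). Optimality of $n^{3/2}$ is proved in Example \ref{E1}.
\end{proof}

\begin{remark}
Without moment assumptions, Theorems \ref{TB} and \ref{TW} apply conditionally on every bounded box. If all $\kappa_{ij}$ vanish, the coordinates are therefore independent conditionally on every large cube, and hence independent. This recovers the multivariate theorem of \cite{T} for bounded intervals.
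\end{remark}

\section{Discussion and examples}\label{S5}

We first prove the optimality statements. The numerical constants $\pi^2/2$, $4\pi^2$ and $12\pi$ are not claimed to be optimal.

\begin{example}[The rate and the dimension]\label{E1}
Let $\XX$ have density $1+\eps\sum_{i<j}x_ix_j$ with respect to the uniform law on $\{-1,1\}^n$, with $\eps>0$ small. Its marginals are uniform. Conditioning on a box fixes some coordinates, and any two free coordinates then have correlation $\eps+O_n(\eps^2)$. So $\kappa_{ij}/\eps\to1$ as $\eps\to0$.

Let $\zeta$ be a sum of $n$ independent uniform signs. The test function $|x_1+\dots+x_n|$ gives
\[
\Delta(\XX)\ge\frac\eps2\big(E|\zeta|^3-nE|\zeta|\big).
\]
For $n=2$ the right side is $\eps$, so no power of $\kappa_{ij}$ higher than the first is possible in Theorem \ref{TW}. By convergence of moments in the central limit theorem, the coefficient of $\eps$ is asymptotic to $n^{3/2}/\sqrt{2\pi}$. After rescaling, this shows that the best constant $K_n$ in the inequality $\Delta(\XX)\le K_n\max\kappa_{ij}$ on $[0,1]^n$ has order exactly $n^{3/2}$.
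\end{example}

The remaining examples belong to the Sarmanov family \cite{Lee}. Let $\mu,\nu$ be laws with compact support, and let $\varphi,\psi$ be bounded functions with $\int\varphi\,d\mu=\int\psi\,d\nu=0$. Let $(X,Y)$ have density $1+\eps\varphi(x)\psi(y)$ with respect to $\mu\otimes\nu$, where $\eps>0$ and $\delta:=\eps\|\varphi\|_\infty\|\psi\|_\infty\le\frac12$. The marginals are $\mu$ and $\nu$. Write $\mu_A=\mu(\cdot|A)$ and $\nu_B=\nu(\cdot|B)$. For $U=\{X\in A,Y\in B\}$, direct expansion gives
\begin{equation}\label{sar}
C_U(X,Y)=\eps\,\mu(A)\nu(B)\,\frac{\cov_{\mu_A}(x,\varphi)\,\cov_{\nu_B}(y,\psi)}{1+\eps\int\varphi\,d\mu_A\int\psi\,d\nu_B}.
\end{equation}
The quantities $V_U(X)$ and $V_U(Y)$ differ from their values at $\eps=0$ by factors in $[1-\delta,1+\delta]$. Put $\beta_\mu(A)=|\cov_{\mu_A}(x,\varphi)|/\sqrt{\var_{\mu_A}(x)}$, and define $\beta_\nu(B)$ likewise. Then
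\begin{equation}\label{sar2}
\frac{\eps\beta_\mu(A)\beta_\nu(B)}{(1+\delta)^2}\le|\cor_U(X,Y)|\le\frac{\eps\beta_\mu(A)\beta_\nu(B)}{(1-\delta)^2}.
\end{equation}

\begin{example}[The constants $1$, $\sqrt2$ and $2$]\label{E2}
We have $\cov(\varphi(X),\psi(Y))=\eps\var_\mu(\varphi)\var_\nu(\psi)$. By \eqref{sar2}, as $\eps\to0$,
\[
\frac{\cov(\varphi(X),\psi(Y))}{\kappa\,\sigma_X\sigma_Y}\to\omega_\mu\omega_\nu,\qquad\omega_\mu:=\frac{\var_\mu(\varphi)}{\sigma_X\sup_A\beta_\mu(A)},
\]
with $\omega_\nu$ defined in the same way. If $\mu$ is uniform on $[-1,1]$ and $\varphi(x)=x$, then $\omega_\mu=1$.

Now let $\mu\{-1\}=\mu\{1\}=p/2$, $\mu\{0\}=1-p$ and $\varphi(x)=|x|-p$. Then $\beta_\mu(A)=0$ unless the interval $A$ contains exactly two atoms, in which case $\beta_\mu(A)=\sqrt{2p(1-p)}/(2-p)$. Thus
\[
\omega_\mu=(2-p)\sqrt{(1-p)/2}\to\sqrt2\quad\text{as }p\to0.
\]
Both functions $\varphi$ are $1$-Lipschitz. Making either choice for each marginal proves the optimality in Theorem \ref{TB}. Since $|\cov(\varphi(X),\psi(Y))|\le D(X,Y)$, the best constant in the bound on $D$ lies between $2$ and $\pi^2/2$.
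\end{example}

\begin{example}[No bound in total variation]\label{E3}
Let $N$ be even and let $\mu=\nu$ be uniform on $\{2,4,\dots,2^N\}$. Take $\eps=1$ and $\varphi(2^j)=\psi(2^j)=(2j-N-1)/(2N)$. Suppose that $A$ contains $m\ge2$ atoms, and rescale so that the largest is $1$. Under $\mu_A$ the mean of $x$ is at most $2/m$ and the oscillation of $\varphi$ is at most $m/N$. So $|\cov_{\mu_A}(x,\varphi)|\le2/N$. Also $\var_{\mu_A}(x)\ge(m-1)/(4m^2)\ge1/(8m)$. Hence $\beta_\mu(A)^2\le32/N$, and $\kappa\le57/N$ by \eqref{sar2}.

On the other hand, $h(2^{N/2},2^{N/2})=1/64$ for every even $N$. Thus $\kappa\to0$ forces neither $\sup|h|$ nor the total variation distance from independence to tend to zero.
\end{example}

\begin{remark}[Ranks]
A uniform bound on $h$ does hold for the conditional Spearman coefficients considered in \cite{JJP}. Let $X$ and $Y$ be uniform on $[0,1]$. In \eqref{inv} we have $V_U(X)\le\min(k,1)^3/12$ and $V_U(Y)\le\min(\ell,1)^3/12$. Since $\int_0^\infty\min(k,1)^{3/2}k^{-2}dk=3$, every copula satisfies
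\[
-\tfrac34\kappa^-\le\PP[X\le s,Y\le t]-st\le\tfrac34\kappa^+,\qquad s,t\in[0,1].
\]
\end{remark}

Finally we consider half-lines, the second family of conditioning sets in \cite{T}. For $X,Y\in L^2$, let $\kappa^*$ be the supremum of $|\cor_U(X,Y)|$ over the events $U=\{X\ge s,Y\ge t\}$ of positive probability. By a limit, it also bounds the correlations on open quadrants. The next theorem needs stronger assumptions than the qualitative statement in \cite{T}. Together with Example \ref{E4}, it shows that the two families have different stability exponents.

\begin{theorem}\label{TQ}
Let $X,Y\ge0$ belong to $L^p$, where $2<p<\infty$, and put $c_p=(5p-6)/(p-2)$. Then
\[
\tfrac14\Delta(X,Y)^2\le D(X,Y)\le c_p^2\,\kappa^*\|X\|_p\|Y\|_p.
\]
\end{theorem}

\begin{proof}
\textbf{1.} We adapt the usual inversion of the mean residual life function. Assume that $Y$ is not almost surely zero, since otherwise there is nothing to prove. Let $S$ and $\Pi$ be as in Section \ref{S3}. For a centred $Z\in L^2$ put
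\[
g(t)=E[Z1_{\{Y>t\}}],\qquad G(t)=E[Z(Y-t)^+],\qquad b(t)=C_{Y>t}(Z,Y).
\]
On the interval $I=\{t\ge0\colon S(t)>0\}$ we have $b=G-g\Pi/S$. Hence $(G/\Pi)'=bS/\Pi^2$ almost everywhere on $I$. As $G(0)=b(-1)$, it follows that
\[
g(t)=S(t)\left(\frac{b(-1)}{\Pi(0)}+\int_0^t\frac{bS}{\Pi^2}\,du-\frac{b(t)}{\Pi(t)}\right),\qquad t\in I.
\]
Outside $I$ we have $g=0$. Let $w$ be the sum of the unit mass at $-1$ and the measure $2S\Pi^{-1}1_I\,dt$. Since $\int_u^\infty S=\Pi(u)$, integration gives, for every $Z\in L^2$,
\begin{equation}\label{q1}
\int|\cov(Z,1_{\{Y>t\}})|\,dt\le\int|C_{Y>t}(Z,Y)|\,w(dt).
\end{equation}
Put $\theta=(p-2)/(2p-2)$. For $t\ge0$, H\"older's inequality gives
\[
\sqrt{V_{Y>t}(Y)}\le\|(Y-t)^+\|_2\le\Pi(t)^\theta\|Y\|_p^{1-\theta}.
\]
As $\int_IS\Pi^{\theta-1}\,dt=(EY)^\theta/\theta$, we obtain
\begin{equation}\label{q2}
\int\sqrt{V_{Y>t}(Y)}\,w(dt)\le(1+2/\theta)\|Y\|_p=c_p\|Y\|_p.
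\end{equation}

\textbf{2.} Apply \eqref{q1} and \eqref{q2} under $\PP[\,\cdot\,|Y>t]$, with $(X,Y)$ in place of $(Y,Z)$, and multiply by $S(t)$. The conditional $L^p$ norm of $X$ is at most $S(t)^{-1/p}\|X\|_p\le S(t)^{-1/2}\|X\|_p$. Therefore
\[
\int|C_{Y>t}(1_{\{X>s\}},Y)|\,ds\le c_p\kappa^*\|X\|_p\sqrt{V_{Y>t}(Y)}.
\]
Now take $Z=1_{\{X>s\}}$ in \eqref{q1}, integrate over $s$, and use the last bound and \eqref{q2}. This proves the upper bound on $D$.

\textbf{3.} Let $f$ be smooth with $|\partial_xf|,|\partial_yf|\le1$. Let $f_r(x,y)$ be the average of $f(\cdot,y)$ over $[x-r,x+r]$. Then $|f-f_r|\le r/2$ and $|\partial_x\partial_yf_r|\le1/r$. By Fubini's theorem,
\[
\int f_r\,d(\PP_{(X,Y)}-\PP_X\otimes\PP_Y)=\iint h\,\partial_x\partial_yf_r.
\]
Hence $\Delta\le r+D/r$ for every $r>0$, that is, $\Delta\le2\sqrt D$.
\end{proof}

\begin{example}[Half-lines are weaker]\label{E4}
Let $\mu=\nu$ be uniform on $[0,1]$, let $\eps=\frac12$, and let $\varphi(x)=\psi(x)=\sin(4\pi Nx)1_{[0,1/2]}(x)$ for a positive integer $N$. For $s\ge\frac12$ we have $\beta_\mu([s,\infty))=0$. For $s<\frac12$ the conditional variance of $x$ is at least $1/48$, and integration by parts gives $\beta_\mu([s,\infty))=O(1/N)$, uniformly in $s$. So $\kappa^*=O(N^{-2})$ by \eqref{sar2}, and $D=O(N^{-2})$ by Theorem \ref{TQ}. The test function $\varphi(x)\varphi(y)/(4\pi N)$ gives $\Delta\ge1/(128\pi N)$. Thus the optimal power of $\kappa^*$ in a bound on $\Delta$ is $\frac12$, whereas for bounded intervals it is $1$.

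Corollary \ref{CT} also fails for half-lines. Let $\mu=\nu$ be uniform on $\{0,1,2\}$, let $\psi(y)=y-1$, and let $\varphi$ take the values $1,-3,2$ at $0,1,2$. By \eqref{sar}, the covariance is nonnegative on every event $\{X\ge s,Y\ge t\}$. Yet $h(0,0)=-\eps/9<0$, so the law is not TP$_2$.
\end{example}

\end{document}
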